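# The Price of Bounded Memory in Markov Decision Processes with Multiple Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected-cost constraints can be met without memory, but risk constraints in general cannot. The usual remedy stores a running total for every constraint. We ask how much is lost with only $b$ bits of memory in a finite Markov decision process with horizon $T$ and $K$ nonnegative costs. The *price* of $b$ bits is the factor by which the thresholds must be relaxed before a $b$-bit policy can match the optimal history-dependent reward. Let $D=1+\log\min\{K,T\}/\log b$. We prove three results. 1) Suppose $b\ge c_0\log^3N$, where $N$ is of the order of the number of states times the horizon times the logarithm of the cost range. Then the price is $O(\sqrt D)$ for mean-std constraints at a fixed risk level, and $O(D\log(1+1/(\alpha D)))$ for CVaR constraints at level $\alpha$. For a known model, the policy is obtained from a linear program. 2) Both bounds are optimal in the worst case up to constants, the second for $\alpha\ge e^{-D}$. 3) Some condition on $b$ is necessary: if the numbers of states, actions, and constraints are unrestricted, the worst-case mean-std price is $\Theta(T^{1/4})$ for every fixed $b$, including $b=0$.

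## 1 Introduction

The theory of constrained Markov decision processes (CMDPs) rests on one fact: every policy has a memoryless counterpart with the same state-action marginals (Derman and Strauch, 1966). Consequently, any number of expected-cost constraints can be handled by one linear program and a policy that remembers nothing (Altman, 1999).

Kim, Lee, and Oh (2023) argue that robotic tasks need constraints that are both numerous and risk-averse. Their algorithm, SDAC, bounds the mean plus a multiple of the standard deviation of each cost return. Its policy sees only the current state, and its feasibility theorem assumes convex constraints. However, risk is not determined by the marginals, and memoryless policies can be suboptimal even for one constraint (Mannor and Tsitsiklis, 2011). Kim et al. (2024) obtain optimality for spectral risk constraints by appending all $K$ accumulated costs to the state, which makes the state space exponential in $K$. This leaves a question about the policy class itself: how much must an agent remember to control $K$ risks at once?

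We answer it with matching bounds. **1)** In a finite model with nonnegative costs, a policy that retains $O(\log K)$ past states, each with a few counters, attains the optimal reward and exceeds no mean-std threshold by more than a factor $O(\sqrt{\log K})$. The constant depends only on the risk level. More generally, once $b$ exceeds a polylogarithm of the model size, $b$ bits give the factor $O(\sqrt{1+\log K/\log b})$, and an analogous bound holds for conditional value at risk (CVaR). **2)** In the worst case, no other use of $b$ bits does better, regardless of computation. For CVaR, this holds unless the risk level is exponentially small in $D$. Thus, in this range of $b$, a constant mean-std factor takes $K^{\Omega(1)}$ bits, and $K^\varepsilon$ bits suffice for any fixed $\varepsilon>0$.

The two bounds have a common explanation. A $b$-bit policy can keep track of the past at $O(D)$ scales, and each scale adds only one budget to the conditional expected future cost. Conversely, an environment can overload the memory at $\Omega(D)$ nested scales. A deterministic cost return then becomes about as risky as a critical branching process with that many generations.

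Finally, we show that the worst-case mean-std price of memoryless policies, over all finite models of horizon $T$, is $\Theta(T^{1/4})$.

## 2 Background

**Constrained Markov Decision Processes.** An instance has finite sets $S$ and $A$, a horizon $T$, an initial distribution $\rho$, transition kernels $P_t$, real rewards $R_t(s,a)$, costs $C_{k,t}(s,a)\ge0$, and thresholds $d_k>0$. Let $Z_k=\sum_{t<T}C_{k,t}(s_t,a_t)$, and let $J(\pi)$ be the expected total reward. The benchmark is
$$J^*=\max_\pi J(\pi)\quad\text{s.t.}\quad F(Z_k)\le d_k,\quad k=1,\dots,K,\tag{1}$$
where $\pi$ ranges over randomized history-dependent policies. We assume that (1) is feasible.

**Risk Constraints.** All constraints use the same measure $F$, which is one of
$$\mathrm{MS}_\kappa(Z)=\mathbb E Z+\kappa\,\mathrm{Std}(Z),\qquad \mathrm{CVaR}_\alpha(Z)=\min_{\eta\ge0}\big\{\eta+\mathbb E(Z-\eta)_+/\alpha\big\}.$$
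Here $\kappa>0$ is a fixed constant, $\kappa_0=\min\{1,\kappa\}$, and $\alpha\in(0,1]$. CVaR is monotone and subadditive, and
$$\kappa_0\|Z\|_2\le \mathrm{MS}_\kappa(Z)\le(1+\kappa)\|Z\|_2\quad\text{for }Z\ge0.\tag{2}$$

**Policies With Bounded Memory.** A *$b$-bit policy* has a memory $m_t\in\{0,1\}^b$, which may be initialized at random. It draws $(a_t,m_{t+1})$ from an arbitrary kernel that depends on $(t,s_t,m_t)$. The case $b=0$ gives Markov policies. The *price of $b$ bits* is the infimum of the $\Lambda$ for which some $b$-bit policy has $J\ge J^*$ and $F(Z_k)\le\Lambda d_k$ for all $k$.

Let $C_{\max}=\max_{k,t,s,a}C_{k,t}(s,a)/d_k$. We write
$$W=\min\{K,T\},\qquad N=2|S|T\log_2(2+C_{\max}),$$
$$D=1+\frac{\log W}{\log b}\quad(b\ge2),\qquad \psi_\alpha(x)=x\log\Big(1+\frac1{\alpha x}\Big).$$
The function $\psi_\alpha$ is increasing, and $\psi_\alpha(cx)\le c\,\psi_\alpha(x)$ for $c\ge1$. Implicit constants are universal, except that a subscript $\kappa$ allows dependence on $\kappa$.

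## 3 Proposed Method

We first define a memory rule and then a linear surrogate for the risk constraints on the resulting augmented state space. In this section and Appendix A, the costs are rescaled so that $d_k=1$.

### 3.1 Checkpoint Memory For Multiple Constraints

Fix an integer $B\ge2$ and put $L=\lceil\log_BW\rceil+3$. All constraints share one *clock*, which starts at $u_0=1$.

- If $K\le T$, we use the *cost clock*: $u_{t+1}$ is the smallest integer power of $1+1/T$ that is at least $u_t+\sum_kC_{k,t}(s_t,a_t)$.
- If $K>T$, we use the *step clock* $u_t=t+1$.

The *rank* of a time $1\le\tau<T$ is the largest integer $i\ge0$ such that $(u_{\tau-1},u_\tau]$ contains a multiple of $B^i$. If there is no such $i$, the time has no rank. A time $\tau$ of rank $i$ is *live* at time $t\ge\tau$ if
$$\text{no time in }(\tau,t]\text{ has rank greater than }i,\qquad\text{and}\qquad u_t<WB^{i+1}.\tag{3}$$

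The *stack* $\sigma_t$ holds a record $(\tau,s_\tau,u_\tau,i)$ for each live time. Informally, the agent remembers where it was when the leading base-$B$ digits of the clock changed. The augmented state is $x_t=(t,s_t,u_t,\sigma_t)$. Since $x_{t+1}$ is a function of $(x_t,a_t,s_{t+1})$, the reachable augmented states form a finite MDP.

Call $x=(\tau,s,u,\sigma)$ a *checkpoint* if $\sigma$ has a record for time $\tau$. Let $\Delta(x)$ be the set of augmented states whose stack, restricted to times at most $\tau$, equals $\sigma$. Every trajectory that reaches $\Delta(x)$ passes through $x$ (Lemma A.1). The occupancy measure therefore determines the expected cost incurred in $\Delta(x)$ *conditional on visiting $x$*.

### 3.2 Layered Linear Surrogate

We divide each cost into layers $j=0,1,\dots,\lceil\log_2(3+3TC_{\max})\rceil$, where layer $j$ has budget $2^j$. The variables are an occupancy measure $q(x,a)\ge0$ and cost flows $w_{k,j}(x,a)\ge0$. Write $q(x)=\sum_aq(x,a)$ and $\mu_{k,j}=\sum_{x,a}w_{k,j}(x,a)$.

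We require $q(x)=\rho(s)$ at time zero and $q(x')=\sum_{x,a}q(x,a)P(x'|x,a)$ at later times. For all $k$ and $j$, we also require
$$\begin{aligned}
&\textstyle\sum_{j'} w_{k,j'}(x,a)=q(x,a)\,C_k(x,a),\\
&w_{k,j}(x,a)=0\quad\text{if }C_k(x,a)>2^j\text{ or }u(x)>W2^j,\\
&\textstyle\sum_{y\in\Delta(x)}\sum_a w_{k,j}(y,a)\le 2^jq(x)\quad\text{for every checkpoint }x.
\end{aligned}\tag{4}$$
The $k$th risk constraint is replaced by
$$\begin{aligned}
&\textstyle\sum_j2^j\mu_{k,j}\le\lceil16/\kappa_0^2\rceil&&\text{for mean-std},\\
&\textstyle\sum_j\mu_{k,j}\le1\ \text{ and }\ \sum_{j>3}\mu_{k,j}\le\alpha&&\text{for CVaR}.
\end{aligned}\tag{5}$$
The layers are used only in planning. The policy does not store them.

### 3.3 Safe Checkpoint Planning

> **Algorithm 1: Safe Checkpoint Planning**
>
> **Input:** a CMDP and a base $B$.
>
> 1. Build the augmented MDP of Section 3.1.
> 2. Maximize $\sum_{x,a}q(x,a)R(x,a)$ subject to flow conservation, (4), and (5).
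> 3. Return $\pi_q(a|x)=q(x,a)/q(x)$, defined arbitrarily where $q(x)=0$.

**Theorem 3.1.** *For every feasible instance and integer $B\ge2$, Algorithm 1 returns a policy whose stack has at most $(B-1)(L-2)$ records. This policy has $J\ge J^*$ and $F(Z_k)\le\Lambda d_k$ for all $k$, where $\Lambda=O_\kappa(\sqrt L)$ for mean-std and $\Lambda=O(\psi_\alpha(L))$ for CVaR.*

*In particular, there is a universal $c_0$ such that, whenever $b\ge c_0\log^3N$, the price of $b$ bits is*
$$O_\kappa(\sqrt D)\ \text{ for mean-std},\qquad O(\psi_\alpha(D))\ \text{ for CVaR}.$$
*For rational input, such a $b$-bit policy can be computed in time $2^{O(b)}\,\mathrm{poly}(\text{input length})$.*

The proof is in Appendix A, which also gives the reduction from discounted problems. No convexity or mixing assumption is needed.

## 4 Related Work

**Risk-Constrained Planning.** Appending accumulated cost to the state is standard for static risk measures (Bäuerle and Ott, 2011; Kim et al., 2024). McMahan (2025) gives polynomial-time bicriteria approximations for a constant number of constraints. For exact multi-objective queries, the number of memory states can be exponential in the number of objectives (see Delgrange et al., 2020). These results do not quantify the risk incurred with much less memory.

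**Paths With Vector Costs.** The closest techniques concern deterministic graphs on $n$ vertices. In quasi-polynomial time, Li, Xu, and Zhang (2024) approximate the robust path problem within $O(\log n\log K)$, and Makarychev, Ovsiankin, and Tani (2024) approximate the $\ell_p$-shortest path within $O(p\log^{1-1/p}n)$. Bamas, Li, and Rohwedder (2025) extend the approach to additive dynamic programs. The last line of (4) adapts the conditional budget constraint of Li, Xu, and Zhang.

A path-rounding algorithm may choose a midpoint before it chooses the route there, but a policy cannot choose its future random states. Our memory conditions only on the past, and the cost clock removes the horizon from the factor. The memory question is also specific to stochastic models. With deterministic dynamics and a fixed start, Carathéodory's theorem matches the reward and the first two moments of every cost with $2K+2$ paths, so $O(\log K)$ bits lose nothing for mean-std constraints.

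**Lower Bounds and Martingale Tools.** The nesting in Section 5.1 follows the recursive hardness constructions of Halperin and Krauthgamer (2003) and of Carlson, Makarychev, and Mosenzon (2026). The latter prove conditional $\Omega(\sqrt{\log n}/\log\log n)$ hardness for $\ell_2$-shortest path. Our obstruction is information-theoretic, as in the allocation bounds of Alon, Gurel-Gurevich, and Lubetzky (2010). Lemma A.4 is a classical stopping argument (Garsia, 1973). Theorem 5.2 uses the forward-backward martingale idea of Lyons and Zheng (1988) and the gap between ballistic and diffusive motion familiar from lifted chains (Diaconis, Holmes, and Neal, 2000).

## 5 Lower Bounds

### 5.1 Nested Recall

**Task.** The environment shows a list of random symbols, one at a time, and then asks the agent to repeat the list. After every symbol, whether shown or repeated, a smaller copy of the same game is played. Perfect recall makes every cost return equal to one.

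**Theorem 5.1.** *Let $K\ge2$ and $b\ge\max\{2,\log_2K\}$. There is an instance with $K$ constraints, horizon $K$, at most $K$ states and actions, zero reward, costs in $\{0,1\}$, and unit thresholds, with the following properties. Some policy has $Z_k=1$ almost surely for every $k$. Every $b$-bit policy has*
$$\max_k\mathrm{MS}_\kappa(Z_k)=\Omega_\kappa(\sqrt D),\qquad \max_k\mathrm{CVaR}_\alpha(Z_k)=\Omega(\psi_\alpha(D))\quad\text{for all }\alpha\in[e^{-D},1].$$

This instance has $N=O(K^2)$, so Theorems 3.1 and 5.1 match once $b$ exceeds a constant times $\log^3K$. Since the reward is zero, giving up reward cannot avoid the loss. The proof is in Appendix B.

### 5.2 Keeping a Direction

**Task.** The agent moves around many cycles in parallel and should pass the origin of each only once. Further constraints force its action to be nearly uniform given the state. Doing both requires remembering a direction for most of the cycles.

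**Theorem 5.2.** *For every policy $\pi$, the Markov policy $\pi'$ with the same state-action marginals satisfies*
$$\|Z\|_{2,\pi'}\le4T^{1/4}\|Z\|_{2,\pi}$$
*for the return $Z$ of every nonnegative cost. Moreover, for every $b\ge0$, the supremum of the mean-std price of $b$ bits over all feasible finite instances of horizon $T$ is $\Theta_\kappa(T^{1/4})$.*

Hence the condition on $b$ in Theorem 3.1 cannot simply be removed. The proof is in Appendix C.

## 6 Limitation

Algorithm 1 needs a known finite model, and with $B=2$ our bound on its running time is quasi-polynomial. Its guarantee relaxes the thresholds, with constants that we have not optimized. To meet the original thresholds, one can run it with thresholds $d_k/\Lambda$. If that tightened problem is feasible, the reward is at least its optimum.

The hard instance of Theorem 5.2 has exponentially many states, actions, and constraints. We do not determine the price as a function of $K$ when $b$ is far below $\log^3N$, or the CVaR price when $\alpha<e^{-D}$.

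## 7 Conclusion

For finite CMDPs with nonnegative costs and $b\ge c_0\log^3N$, the worst-case price of $b$ bits is $\Theta_\kappa(\sqrt D)$ for mean-std constraints, and $\Theta(\psi_\alpha(D))$ for CVaR constraints with $\alpha\ge e^{-D}$. Both are attained by remembering a few past states, selected by one shared clock.

## Appendix A. Proof of Theorem 3.1

We first establish two properties of the stack. We then show that the linear program is a relaxation of (1), and that each of its solutions gives a policy whose cost layers have exponential tails.

**Lemma A.1.** *The stack has at most $(B-1)(L-2)$ records. For a checkpoint $x$ at time $\tau$, we have $x_t\in\Delta(x)$ if and only if $x_\tau=x$ and $\tau$ is live at $t$.*

*Proof.* A rank $i$ present at time $t$ satisfies $B^i\le u_t<WB^{i+1}$, which leaves at most $L-2$ values of $i$. Let $\tau$ be the earliest live time of rank $i$. The interval $(u_{\tau-1},u_t]$ contains no multiple of $B^{i+1}$, so it contains at most $B-1$ multiples of $B^i$. Each live time of rank $i$ accounts for a different one. This proves the size bound.

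Now suppose $\tau$ is live at $t$, and let $\tau'<\tau$. If $\tau'$ is live at $t$, it was live at $\tau$, since the clock is nondecreasing. Conversely, if $\tau'$ was live at $\tau$, its rank is at least that of $\tau$. Both conditions in (3) at time $t$ then pass from $\tau$ to $\tau'$. Hence $\sigma_\tau$ is the restriction of $\sigma_t$ to times at most $\tau$. Its last record supplies $s_\tau$ and $u_\tau$, so it determines $x_\tau$. The equivalence follows, since membership in $\Delta(x)$ requires a record for $\tau$. ∎

**Lemma A.2.** *Suppose that under $\pi$ we have $\|Z_k\|_2\le1/\kappa_0$ for all $k$ in the mean-std case, or $\mathrm{CVaR}_\alpha(Z_k)\le1$ for all $k$ in the CVaR case. Then the linear program has a solution of value $J(\pi)$.*

*Proof.* Let $q$ be the occupancy measure of $\pi$ on the augmented MDP. Fix $k$. Along a trajectory, let $j_t$ be the least integer $j\ge0$ with
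$$2^j\ge\max\Big\{\sum_{t'\le t}C_{k,t'},\ u_t/W\Big\}.$$
The cost clock satisfies $u_t\le e(1+\sum_lZ_l)$, and the step clock satisfies $u_t/W\le1$. So $j_t$ is in the allowed range. For $x$ at time $t$, set
$$w_{k,j}(x,a)=C_k(x,a)\Pr(x_t=x,\ a_t=a,\ j_t=j).$$

The first two lines of (4) hold by construction. On any trajectory, the steps with $j_t=j$ cost at most $2^j$ in total, as one sees from the prefix sum at the last such step. By Lemma A.1, only trajectories through $x$ visit $\Delta(x)$. This gives the third line.

To check (5), put
$$\Xi=1+Z_k+\frac eK\Big(1+\sum_lZ_l\Big).$$
Then $2^{j_t}\le2\Xi$, and $j_t>3$ implies $\Xi>8$.

In the mean-std case, $\|\Xi\|_2\le(2+2e)/\kappa_0<8/\kappa_0$. Therefore $\sum_j2^j\mu_{k,j}\le2\,\mathbb E[Z_k\Xi]\le16/\kappa_0^2$.

In the CVaR case, $\mathrm{CVaR}_\alpha(\Xi)\le2+2e<8$, so $\Pr(\Xi>8)\le\alpha$. Therefore
$$\sum_{j>3}\mu_{k,j}\le\mathbb E[Z_k;\,\Xi>8]\le\alpha\,\mathrm{CVaR}_\alpha(Z_k)\le\alpha.$$
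Also $\sum_j\mu_{k,j}=\mathbb EZ_k\le1$. ∎

Now fix any solution $(q,w)$ and run $\pi_q$. By induction on time, its occupancy measure is $q$. Define
$$c_{k,j}(x,a)=\frac{w_{k,j}(x,a)}{q(x,a)},\qquad Y_{k,j}=\sum_tc_{k,j}(x_t,a_t),$$
with $0/0=0$. Then $Z_k=\sum_jY_{k,j}$ almost surely, and $\mathbb EY_{k,j}=\mu_{k,j}$. Let $\mathcal F_t$ be generated by $x_0,a_0,\dots,x_t,a_t$.

**Lemma A.3.** *For all $k,j,t$, we have $\mathbb E\big[\sum_{t'\ge t}c_{k,j}(x_{t'},a_{t'})\mid\mathcal F_t\big]\le L2^j$.*

*Proof.* Write $\eta=2^j$ and $c_t=c_{k,j}(x_t,a_t)$. By (4), $c_t\le\min\{C_{k,t},\eta\}$, and $c_t=0$ when $u_t>W\eta$. Put $i_0=\lfloor\log_B\eta\rfloor$ for the cost clock and $i_0=0$ for the step clock. For $i\ge i_0$, let $\tau_i$ be the first time after $t$ with rank at least $i$, or $T$ if there is none. These times cut the future into three kinds of pieces.

*The piece $[t,\tau_{i_0})$.* For the cost clock, $(u_t,u_{\tau_{i_0}-1}]$ contains no multiple of $B^{i_0}$. All steps of the piece but the last therefore cost at most $B^{i_0}\le\eta$ together, and the last costs at most $\eta$. For the step clock, the piece is a single step. In both cases it costs at most $2\eta$.

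*A nonempty piece $[\tau_i,\tau_{i+1})$.* Here $\tau_i$ has rank exactly $i$. Suppose $c_{t'}>0$ for some $t'$ in the piece. Then $u_{t'}<WB^{i+1}$, because $u_{t'}\le W\eta$ and $\eta<B^{i_0+1}$ for the cost clock, while $u_{t'}\le W$ for the step clock. Thus $\tau_i$ is live at $t'$. By Lemma A.1, $x=x_{\tau_i}$ is a checkpoint and $x_{t'}\in\Delta(x)$.

The policy is Markov on augmented states, and every trajectory visiting $\Delta(x)$ passes through $x$. Conditional on the history up to $x_{\tau_i}=x$, the expected cost of the piece is therefore at most
$$\frac1{q(x)}\sum_{y\in\Delta(x)}\sum_aw_{k,j}(y,a)\le\eta.$$

*The times from $\tau_{i_0+L-2}$ onward.* For the cost clock, these times have clock value at least $B^{i_0+L-2}\ge WB^{i_0+1}>W\eta$, so they cost nothing. For the step clock, there are no such times.

There are at most $L-2$ pieces of the second kind, so the total is at most $L\eta$. ∎

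**Lemma A.4.** *For $\lambda\ge0$ and $p>1$,*
$$\mathbb E(Y_{k,j}-\lambda)_+\le\mu_{k,j}\,e^{-\lambda/(L2^j)},\qquad \mathbb EY_{k,j}^p\le\Gamma(p+1)\,\mu_{k,j}\,(L2^j)^{p-1}.$$

*Proof.* Write $Y=Y_{k,j}$ and $g(\lambda)=\mathbb E(Y-\lambda)_+$. On $\{Y>\lambda\}$, let $\nu$ be the first step at which the running sum exceeds $\lambda$. Then $Y-\lambda\le\sum_{t\ge\nu}c_t$. Since $\{\nu=t\}\in\mathcal F_t$, Lemma A.3 gives $g(\lambda)\le L2^j\Pr(Y>\lambda)$. The right side equals $-L2^jg'(\lambda)$ almost everywhere, and integration gives the first bound. The second follows from $\mathbb EY^p=p(p-1)\int_0^\infty\lambda^{p-2}g(\lambda)\,d\lambda$. ∎

*Proof of Theorem 3.1.* By (2) and Lemma A.2, the returned policy has $J\ge J^*$. Fix $k$ and drop it from the notation.

*Mean-std.* Put $z_j=2^j\mu_j$. For $i\le j$, Hölder's inequality and Lemma A.4 give
$$\mathbb E[Y_iY_j]\le\|Y_i\|_3\|Y_j\|_{3/2}\le3L\,2^{-(j-i)/3}z_i^{1/3}z_j^{2/3}.$$
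For each $l\ge0$, we have $\sum_iz_i^{1/3}z_{i+l}^{2/3}\le\sum_iz_i$. Since $\sum_{l\ge0}2^{-l/3}<5$, we obtain
$$\mathbb EZ^2\le30L\sum_iz_i\le30L\lceil16/\kappa_0^2\rceil.$$
Now apply (2).

*CVaR.* By (5), the sum of the layers $j>3$ has mean at most $\alpha$, so its CVaR is at most 1. For $j\le3$, take $\lambda=\psi_\alpha(8L)$ in Lemma A.4. Using $\log(1+x)\ge x/(1+x)$,
$$\mathrm{CVaR}_\alpha(Y_j)\le\lambda+\frac{e^{-\lambda/(8L)}}\alpha=\lambda+\frac{8L}{1+8\alpha L}\le2\lambda.$$
Subadditivity gives $\mathrm{CVaR}_\alpha(Z)\le1+64\psi_\alpha(L)$, and $\psi_\alpha(L)\ge\log2$.

*Memory and time.* The clock takes $N^{O(1)}$ values, since the cost clock is used only when $K\le T$. Each record thus needs $O(\log N)$ bits. It suffices to carry $(x_t,u_{t+1})$ to the next step, which takes $O(B\log^2N)$ bits by Lemma A.1. For $b\ge c_0\log^3N$ with $c_0$ large, the choice $B=\lfloor b^{1/3}\rfloor$ fits in $b$ bits and gives $L=O(D)$. There are $2^{O(b)}$ augmented states and polynomially many layers, which gives the running time. ∎

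**Discounted Problems.** For a stationary model with discount $\gamma$, choose $T$ with $\gamma^TC_{\max}/(1-\gamma)\le1$. Use the costs $\gamma^tC_k$ and rewards $\gamma^tR$ for $t<T$, and add the terminal reward $\gamma^TV^*(s_T)$, where $V^*$ is the unconstrained optimal value. Truncation cannot increase an $L^2$ norm or a CVaR, so Lemma A.2 applies to every feasible discounted policy, and the value it gives is at least that policy's discounted reward. Run Algorithm 1, and follow an unconstrained optimal stationary policy from time $T$ on. No reward is lost, and each cost return grows by at most 1. The bounds on $\Lambda$ therefore carry over, and since $W\le K$ they hold uniformly in $\gamma$.

## Appendix B. Proof of Theorem 5.1

**Definition.** Fix a height $h\ge1$, and put $n=4hb$ and $Q=8h$. States are words over $[Q]$ of length at most $h$, actions are symbols in $[Q]$, and the initial word is empty.

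A game of height 0 is one step, called a *leaf*. A game of height $j\ge1$ has $2n$ rounds, in the order $(0,1),\dots,(0,n),(1,1),\dots,(1,n)$. Each round begins with a step that appends a symbol to the state. In round $(0,i)$ this symbol is a fresh uniform *challenge*. In round $(1,i)$ it is the agent's action, called its *answer*. The round continues with a game of height $j-1$, whose final transition also removes that symbol. The instance is one game of height $h$, and it lasts at most $(4n)^h$ steps.

Leaves are indexed by pairs $(f,\mathbf i)\in\{0,1\}^h\times[n]^h$. A *test* $y$ assigns a bit $y(v,\xi)$ to each binary word $v$ of length less than $h$ and each symbol $\xi\in[Q]$. The constraint $(\mathbf i,y)$ charges 1 at leaf $(f,\mathbf i)$ if the state $\xi_1\cdots\xi_h$ there satisfies
$$y(f_1\cdots f_{j-1},\xi_j)=f_j\quad\text{for all }j\le h.\tag{6}$$
It charges nothing elsewhere. If every answer repeats its challenge, then for fixed $\mathbf i$ the symbol $\xi_j$ depends only on $f_1\cdots f_{j-1}$. Exactly one $f$ then satisfies (6), so $Z_{\mathbf i,y}=1$.

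Finally, keep each edge of a binary tree of height $h$ independently with probability $1/2$. Let $I_f$ indicate that leaf $f$ remains connected to the root, and let $G=\sum_fI_f$. Note that $\mathbb EG=1$.

**Lemma B.1.** *Under a $b$-bit policy, in each game of positive height, the expected fraction of its $n$ answers that equal their challenges is at most $1/(2h)$.*

*Proof.* At the start of round $(1,1)$, the state is the word with which this game began. The answers are a function of that word, the current memory $m$, and later randomness. The word and the later randomness are jointly independent of the $n$ challenges. Hence, for each *fixed* value of $m$, the number $X_m$ of matches is $\mathrm{Bin}(n,1/Q)$. The actual number is at most $\max_mX_m$, and
$$\mathbb E\max_mX_m\le\log\sum_m\mathbb Ee^{X_m}\le b\log2+\frac{(e-1)n}Q\le\frac n{2h}.\qquad∎$$

**Lemma B.2.** *Under a $b$-bit policy, with $\mathbf i$ and $y$ drawn uniformly and independently of the trajectory,*
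$$\mathbb E(Z_{\mathbf i,y}-\lambda)_+\ge\mathbb E(G/2-\lambda)_+\quad\text{for all }\lambda\ge0.$$

*Proof.* Fix the trajectory and $\mathbf i$. Each internal node $v$ of the binary tree then has a challenge on its edge to $v0$ and an answer on its edge to $v1$. Call $v$ *matched* if the two are equal. Let $U$ be the set of leaves with no matched ancestor, and put $\theta=|U|/2^h$.

At unmatched nodes, distinct edges read distinct entries of $y$. The indicators of (6) for $f\in U$ therefore have the joint law of $(I_f)_{f\in U}$. For each $g\in\{0,1\}^h$, the map $f\mapsto f\oplus g$ comes from a tree automorphism. The sums $\sum_{f\in U}I_{f\oplus g}$ thus all have the same law, and their average over $g$ is $\theta G$. By Jensen's inequality,
$$\mathbb E_y(Z_{\mathbf i,y}-\lambda)_+\ge\mathbb E(\theta G-\lambda)_+.$$

Now average over $\mathbf i$ and the trajectory. For uniform $f$, each of its $h$ ancestors is matched with probability at most $1/(2h)$, by Lemma B.1. Hence $\mathbb E\theta\ge1/2$. The right side above is convex and nondecreasing in $\theta$, so a second application of Jensen's inequality finishes the proof. ∎

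**Lemma B.3.** *For integers $1\le p\le h$ and $z_p=ph/(8e^2)$, we have $\mathbb E[G;\,G>z_p]\ge(48e^2)^{-2p}$.*

*Proof.* Let $a_p(h)=\mathbb E\binom G{p+1}$. The series $\sum_{p\ge0}a_p(h)x^{p+1}=\mathbb E(1+x)^G-1$ is the $h$-fold iterate of $x+x^2/4$. Comparing coefficients with the iterate of $x/(1-x/4)$, which is $x/(1-hx/4)$, gives $a_p(h)\le(h/4)^p$ for all $p$.

Composition also gives $a_p(h)\ge a_p(h-1)+\frac p4a_{p-1}(h-1)$. By induction, $a_p(h)\ge p!\binom hp4^{-p}$, which is at least $(h/(4e))^p$ for $p\le h$. Consequently,
$$\mathbb EG^{p+1}\ge(p+1)!\,a_p(h)\ge(2z_p)^p.$$
Since $\mathbb E[G^{p+1};\,G\le z_p]\le z_p^p$, it follows that $\mathbb E[G^{p+1};\,G>z_p]\ge z_p^p$.

Splitting according to whether $G\ge4p$ gives
$$\mathbb EG^{2p+1}\le(4p)^{2p}+4^p(2p+1)!\,a_{2p}(h)\le(6ph)^{2p}.$$
By the Cauchy–Schwarz inequality, $z_p^{2p}\le\mathbb E[G;\,G>z_p]\,(6ph)^{2p}$, as required. ∎

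**Lemma B.4.** *There are a universal $c\in(0,1)$ and a list of $2^{O(h)}$ tests such that, for every $b$-bit policy and every $p\in\{1,\dots,h\}$, some constraint $k=(\mathbf i,y)$ with $y$ in the list satisfies $\mathbb E(Z_k-cph)_+\ge c^p$.*

*Proof.* Put $\beta=(48e^2)^{-2}$. Since $G/2-z_p/4\ge G/4$ when $G>z_p$, Lemmas B.2 and B.3 give
$$\mathbb E(Z_{\mathbf i,y}-z_p/4)_+\ge\beta^p/4$$
for a uniform test $y$.

The value $Z_{\mathbf i,y}\in\{0,\dots,2^h\}$ depends on the trajectory and on $\mathbf i$ only through a table of fewer than $2^{h+1}$ symbols. Sample $M$ tests independently. By Hoeffding's inequality and a union bound over the at most $Q^{2^{h+1}}$ tables and the $h$ values of $p$, some list of size
$$M=O(8^h\beta^{-2h}\log Q)=2^{O(h)}$$
approximates every expectation $\mathbb E_y(Z_{\mathbf i,y}-z_p/4)_+$ within $\beta^h/8$. The average over $\mathbf i$, this list, and the trajectory is then at least $\beta^p/8$. Take $c=\beta/8$, which also ensures $cph\le z_p/4$. ∎

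*Proof of Theorem 5.1.* Let $h=\lfloor c_1\log K/\log b\rfloor$ for a small universal $c_1>0$. If $h=0$, both claimed bounds are of constant order, and an instance with an unavoidable unit cost in every constraint suffices.

Otherwise, $D=O(h)$ and $h\le b$. With the tests of Lemma B.4, the horizon and the numbers of states, actions, and constraints are all $b^{O(h)}$, hence at most $K$ when $c_1$ is small. Pad with idle steps and repeated constraints.

For mean-std, use $z^2\ge4\lambda(z-\lambda)_+$ and Lemma B.4 with $p=1$. Some $k$ has $\mathbb EZ_k^2\ge4c^2h$, and (2) gives the bound.

For CVaR, let $\Lambda=\max_k\mathrm{CVaR}_\alpha(Z_k)>0$ and $x=\Lambda/(ch)$. The minimizing $\eta$ in the definition of CVaR lies in $[0,\Lambda]$, so $\mathbb E(Z_k-\Lambda)_+\le\alpha\Lambda$ for all $k$.

If $x>h$, then $\Lambda>ch^2$. This suffices, because $\psi_\alpha(D)=O(D^2)$ for $\alpha\ge e^{-D}$.

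If $x\le h$, Lemma B.4 with $p=\lceil x\rceil$ gives $\alpha chx\ge c^{x+1}$. Therefore
$$\frac1{\alpha h}\le xc^{-x}\le(e/c)^x-1.$$
This yields $\Lambda\ge c\,\psi_\alpha(h)/\log(e/c)=\Omega(\psi_\alpha(D))$. ∎

## Appendix C. Proof of Theorem 5.2

**Upper Bound.** Let $\pi'_t(a|s)=\Pr_\pi(a_t=a\mid s_t=s)$. Each triple $e_t=(s_t,a_t,s_{t+1})$ has the same law under $\pi$ and $\pi'$, so the reward is preserved. Put $\ell=\sqrt T$, $g_0=0$, and
$$g_{t+1}=(1-1/\ell)g_t+C_t(s_t,a_t).$$
Then $0\le g_t\le Z$ and $\sum_{t\le T}g_t\le\ell Z$. Hence $\sum_{t\le T}\mathbb E_\pi g_t^2\le\ell\|Z\|_{2,\pi}^2$. Define the functions
$$v_t(s_t)=\mathbb E_\pi[g_t\mid s_t],\qquad v_t^-(e_t)=\mathbb E_\pi[g_t\mid e_t],\qquad v_t^+(e_t)=\mathbb E_\pi[g_{t+1}\mid e_t].$$
They satisfy $C_t=v_t^+-v_t^-+v_t^-/\ell$. Summing along a trajectory of $\pi'$ gives
$$Z=\sum_{t<T}(v_t^+-v_{t+1})-\sum_{t<T}(v_t^--v_t)+v_T+\frac1\ell\sum_{t<T}v_t^-.$$

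Under $\pi'$, the process is Markov in both time directions. Each term of the first sum has mean zero given $s_{t+1}$ and everything after it. Each term of the second sum has mean zero given $s_t$ and everything before it. The terms within each sum are therefore orthogonal, and each sum has $L^2$ norm at most $\sqrt\ell\,\|Z\|_{2,\pi}$.

The third term has norm at most $\|Z\|_{2,\pi}$. By the Cauchy–Schwarz inequality, the fourth has norm at most $\sqrt{T/\ell}\,\|Z\|_{2,\pi}$. The total is at most $4T^{1/4}\|Z\|_{2,\pi}$, and (2) gives the price $O_\kappa(T^{1/4})$.

**Lower Bound.** Let $S=\mathbb Z_T^r$ and $A=\{-1,1\}^r$, with $r$ chosen below. The initial state is uniform, $s_{t+1}=s_t+a_t$, and the reward is zero. The reference policy draws one uniform action and repeats it. It satisfies two families of constraints:

- For each coordinate $i$, the cost return is $Z_i=\#\{t<T:s_{t,i}=0\}$ and the threshold is 1. The reference policy has $Z_i=1$.
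- For each $(t,s,a)$, the cost return is $\mathbf 1\{s_t=s,a_t=a\}$ and the threshold is $(1+\kappa)(2T)^{-r/2}$.

Suppose a $b$-bit policy meets all thresholds within a factor $\Lambda$. We may assume $\Lambda\le T$. By (2),
$$\Pr(s_t=s,a_t=a)\le\Lambda_1(2T)^{-r},\qquad\Lambda_1=\big(T(1+\kappa)/\kappa_0\big)^2.$$
Writing $H$ for entropy, we get $H(a_t\mid s_t)\ge r\log2-\log\Lambda_1$. The action depends on the past only through $(s_t,m_t)$, so
$$H(a_t\mid s_0,a_0,\dots,a_{t-1})\ge H(a_t\mid s_t,m_t)\ge r\log2-\log\Lambda_1-b\log2.$$

The KL divergence of $(s_0,a_0,\dots,a_{T-1})$ from the uniform law is thus at most $T(\log\Lambda_1+b\log2)$. By subadditivity of entropy, some coordinate $i$ has divergence at most $1/r$ times this amount.

Under the uniform law, coordinate $i$ is a simple random walk with a uniform start. Such a walk returns after $2l$ steps with probability at least $1/(2\sqrt l)$, so
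$$\mathbb E_{\mathrm{unif}}Z_i^2\ge1+\frac2T\sum_{1\le l<T/2}\frac{T-2l}{2\sqrt l}=\Omega(\sqrt T).$$
Since $Z_i\le T$, Pinsker's inequality shows that $\mathbb EZ_i^2$ is within $1/2$ of $\mathbb E_{\mathrm{unif}}Z_i^2$ once $r$ is large enough in terms of $T$, $b$, and $\kappa$. By (2), $\Lambda=\Omega_\kappa(T^{1/4})$. ∎
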